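# On Distributed Approximation of the Minimum Triangle Edge Transversal: A Sharp Threshold at Factor Two

Claude

*Autonomous unpublished manuscript*

## Abstract

The *minimum triangle edge transversal* problem asks for the fewest edges whose removal destroys all triangles of a graph. Censor-Hillel and Khoury showed that in the LOCAL model it has a $(1+\epsilon)$-approximation in $\mathrm{poly}\log n$ rounds and a $(3+\epsilon)$-approximation in $O(\log n/\log\log n)$ rounds. We determine how far the factor can be improved in sublogarithmic time: the threshold is 2.

Our main result is that, for every fixed $\epsilon\in(0,1)$, a $(2-\epsilon)$-approximation requires $\Omega(\log n)$ rounds. This holds for randomized algorithms, on unweighted graphs of maximum degree $2^{\mathrm{poly}(1/\epsilon)}$, and it is tight up to a factor of $(\log\log n)^3$. In contrast, given a bound $\Delta$ on the degree, a $(2+\epsilon)$-approximation can be computed deterministically in $O(\log\Delta/\log\log\Delta+\log^*n)$ rounds.

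We also show that the exponential degree in the lower bound is necessary, since an expected factor of $2-\Omega(1/\log\Delta)$ is achievable in $\mathrm{poly}\log\Delta$ rounds. Hence, on graphs of a fixed large maximum degree $\Delta$, the best expected factor achievable in $o(\log n)$ rounds is $2-(\log\Delta)^{-\Theta(1)}$.

## 1 Introduction

A *triangle edge transversal* of a graph $G$ is a set of edges that meets every triangle. Its minimum size $\tau(G)$ measures how far $G$ is from being triangle-free, and finding a transversal of this size is the *MTET* problem.

Censor-Hillel and Khoury [CK24] initiated the distributed study of MTET. In the LOCAL model, the $n$ nodes of $G$ have $O(\log n)$-bit identifiers and exchange unbounded messages with their neighbors in synchronous rounds. For this model they proved that an exact solution takes time proportional to the diameter. They also gave two kinds of approximations: a factor of $1+\epsilon$ in polylogarithmic time, and a factor of $3+\epsilon$ in $O(\log n/\log\log n)$ rounds.

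Their lower bounds apply only to exact solutions. This leaves open whether the factor 3 is inherent to fast algorithms, or whether even $1+\epsilon$ can be obtained at the same speed. We show that neither is the case.

### 1.1 Our Contribution

An algorithm is an $\alpha$-approximation *with probability 2/3* if, with at least this probability, it outputs a transversal of size at most $\alpha\tau(G)$. It is an $\alpha$-approximation *in expectation* if it always outputs a transversal, and the expected size is at most $\alpha\tau(G)$. Our main contribution is the following lower bound.

**Theorem 1.** *Let $\epsilon\in(0,1)$, and let $n$ be sufficiently large in terms of $\epsilon$. Any LOCAL algorithm that is a $(2-\epsilon)$-approximation for MTET, with probability 2/3 or in expectation, requires $\Omega(\epsilon^{13}\log n)$ rounds. This holds even with shared randomness, on connected unweighted $n$-node graphs of maximum degree $2^{O(\epsilon^{-13})}$.*

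For constant $\epsilon$, Chang and Li [CL23, Theorem 1.3] compute a $(1+\epsilon)$-approximation for covering integer programs, including MTET, in $O(\log n\,(\log\log n)^3)$ rounds with high probability. Theorem 1 is therefore nearly tight for every constant factor in $(1,2)$.

The constant 2 cannot be increased. In the next two theorems, the nodes know an upper bound $\Delta\ge4$ on the degree.

**Theorem 2.** *For every constant $\epsilon>0$, there is a deterministic LOCAL algorithm that computes a $(2+\epsilon)$-approximation for MTET in $O(\log\Delta/\log\log\Delta+\log^*n)$ rounds.*

With $\Delta=n$, this improves the factor $3+\epsilon$ of [CK24] within the same $O(\log n/\log\log n)$ rounds.

For vertex cover, the analogue of Theorem 1 already holds in degree $\mathrm{poly}(1/\epsilon)$. For MTET, the exponential degree is unavoidable.

**Theorem 3.** *There is a randomized LOCAL algorithm that runs in $\mathrm{poly}\log\Delta$ rounds and is a $(2-\Omega(1/\log\Delta))$-approximation for MTET in expectation.*

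Theorems 1 and 3 together give the following.

**Corollary 1.** *For fixed $\Delta$, let $\alpha(\Delta)$ be the infimum of the factors achievable in expectation in $o(\log n)$ rounds on graphs of maximum degree at most $\Delta$. Then*
$$2-O\big((\log\Delta)^{-1/13}\big)\ \le\ \alpha(\Delta)\ \le\ 2-\Omega\big((\log\Delta)^{-1}\big).$$

### 1.2 Technical overview of the lower bound

In the centralized setting, MTET inherits its hardness from vertex cover [KLN10]. One joins a new *apex* node to all nodes of a triangle-free graph. We call the new edges *spokes* and the old edges *rim edges*. A set of spokes is a transversal exactly when its endpoints cover the rim edges.

**Challenge 1: an apex sees its whole instance.** The resulting graph has diameter 2. Using many apexes of bounded degree does not help by itself, because each of them can compute an optimal vertex cover of its own neighborhood. The hardness must therefore come from the choice of rim edges, which are shared between apexes.

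We build the neighborhoods from a Frankl–Rödl graph $F$, whose nodes are binary strings. A vertex cover of $F$ needs almost all nodes. However, any single coordinate splits $F$ into two halves with very few edges inside them. If the apexes agree on a coordinate, they can delete these few rim edges and keep half of their spokes.

To prevent agreement, we place copies of $F$ on a skeleton of high girth, and permute the coordinates at random along every skeleton edge. No local view can tell whether these permutations are globally consistent.

**Challenge 2: rim edges must not identify their apexes.** In a tree-like skeleton, the endpoints of a rim edge determine the path between them. If this path passes through the location of the apex, the apex can simply dictate a coordinate to the edge.

We therefore place each apex at the root of a deep tree, and join the leaves by rim edges at every scale. A martingale argument finds a scale at which the surviving spokes look alike in sibling subtrees. The random permutations make the deleted rim edges of these siblings unrelated to each other. As a result, the surviving spokes essentially describe an independent set of $F$, and so they are few.

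### 1.3 Related Work

The closest work is [CK24]. For vertex cover, an argument of Trevisan, presented in [PR07], gives an $\Omega(\log n)$ bound for factor $2-\epsilon$; see also [GS14, CL23]. These bounds, like those of [KMW16], use graphs of high girth, on which MTET is trivial.

Frankl–Rödl graphs [FR87] are standard integrality gap instances for vertex cover; see [KOTZ]. Connecting hypercubes through coordinate permutations is an idea from reductions from unique games [KR08].

Krivelevich [Kri95] proved that $\tau(G)$ is at most twice its fractional relaxation. Our rounding uses random thresholds in the spirit of [AHK96], arranged so that the nodes need no shared randomness. Our LP algorithm combines exponential lengths [GK07, KMW06] with the bidding technique of [BCS17, BEKS19]. Theorem 3 adapts the use of short odd cycles for vertex cover [BE85, MS85].

## 2 Hardness of Approximating MTET Below Factor 2

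### 2.1 Preliminaries

Fix $\epsilon\in(0,1)$, and set
$$q=\lceil20/\epsilon\rceil,\qquad L=q^2+1,\qquad\eta=q^{-5}.$$

**The Frankl–Rödl graph.** Let $F$ be the graph on $\{0,1\}^R$ in which two strings are adjacent if their Hamming distance is exactly $(1-\eta)R$.

**Theorem 4** ([FR87], as stated in [KOTZ, Theorem 1.8])**.** *There is an absolute constant $K$ such that, if $\eta\le1/4$ and $(1-\eta)R$ is an even integer, then every independent set of $F$ has density at most $R(1-\eta^2/K)^R$.*

Choose a multiple $R=O(q^{10}\log q)$ of $2q^5$ for which this bound is at most $1/q$. Let $A$ be the set of *arcs* of $F$, that is, ordered pairs of adjacent nodes. Let $\Gamma$ be the group generated by coordinate permutations and bit flips. We use four properties.

- **(F1)** Every independent set of $F$ has density at most $1/q$.
- **(F2)** $F$ is triangle-free, since the pairwise distances of three strings sum to at most $2R$.
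- **(F3)** Exactly an $\eta/2$ fraction of the arcs $(y,y')$ have $y_1=y'_1=1$.
- **(F4)** $\Gamma$ acts on $F$ by automorphisms, transitively on $A$.

Set $d=2q^4|A|$. Then $2^R\le d$ and $L\log d=O(q^{13})$.

**The skeleton.** Let $r\ge1$ be the number of rounds that we wish to rule out, and put $\ell=2L(r+2)$.

**Claim 1.** *There is a connected graph $B$ of girth at least $20\ell$, consisting of layers $B_0,\dots,B_L$ of $N$ nodes each, whose edges form a $d$-regular bipartite graph between every two consecutive layers. Moreover, $(2d)^{4\ell}/(L+1)\le N\le(2d)^{20\ell}$.*

*Proof.* For $k,g\ge3$ there is a $k$-regular graph of girth at least $g$ with at most $k^g$ nodes [ES63]. Take $k=2d$ and $g=20\ell$, and orient the edges along Euler tours, so that all in-degrees and out-degrees are $d$. For every oriented edge $u\to v$ and every $0\le j<L$, join $(u,j)$ to $(v,j+1)$.

The projection onto the original graph is locally injective, so the girth does not decrease. Let $B$ be any connected component. Its layers have equal sizes by regularity. A ball of radius $9\ell$ in $B$ is a tree with at least $(d-1)^{9\ell}\ge(2d)^{4\ell}$ nodes. ∎

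We call the nodes of $B_0$ *roots* and those of $B_L$ *leaves*. The *children* of a node are its $d$ neighbors in the next layer. By the girth, the descendants of any node form a complete $d$-ary tree. Below, $o(1)$ refers to $r\to\infty$ with $\epsilon$ fixed, in which case $N\to\infty$.

**Definition 1 (Twists).** A *twist* $\varphi$ assigns an element $\varphi_{\pi\nu}\in\Gamma$ to every node $\pi$ of $B$ and child $\nu$ of $\pi$. We extend it to descendants by composition, so that $\varphi_{\pi a}=\varphi_{\nu a}\circ\varphi_{\pi\nu}$.

- The twist is *flat* if there are $h_\nu\in\Gamma$, one for each node of $B$, with $\varphi_{\pi\nu}=h_\nu h_\pi^{-1}$.
- The twist is *mixing* if, for every $1\le j<L$ and every function $z:B_j\times A\to[0,1]$ with average $\bar z$,
$$\frac1N\sum_{\pi\in B_{j-1}}\ \max_{e\in A}\ \frac1d\sum_{\nu\text{ child of }\pi}z(\nu,\varphi_{\pi\nu}e)\ \le\ \bar z+\frac1{q^2}.$$

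Let $\mathcal D_{\rm flat}$ be the distribution of the flat twist given by independent uniform $h_\nu$. Let $\mathcal D_{\rm ind}$ be the distribution in which the $\varphi_{\pi\nu}$ themselves are independent and uniform.

**Claim 2.** *The two distributions coincide on the edges of any forest in $B$.*

*Proof.* Reveal the elements $h_\nu$ along a traversal of each tree. Every new edge has a fresh uniform element at one endpoint, so its twist is uniform and independent of the previous ones. ∎

**Claim 3.** *A twist drawn from $\mathcal D_{\rm ind}$ is mixing with probability $1-o(1)$.*

*Proof.* Fix $j$, an arc $e_\pi$ for every $\pi\in B_{j-1}$, and a $\{0,1\}$-valued $z$. Consider
$$S=\sum_{\pi\in B_{j-1}}\ \sum_{\nu\text{ child of }\pi}z(\nu,\varphi_{\pi\nu}e_\pi).$$
This is a sum of $Nd$ independent terms. By (F4), and since every $\nu$ has $d$ parents, its mean is $Nd\bar z$. Hoeffding's inequality gives
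$$\Pr\big[S>Nd(\bar z+q^{-2})\big]\le e^{-2Nd/q^4}=e^{-4N|A|}.$$
There are at most $L\,|A|^N2^{N|A|}\le L\,4^{N|A|}$ choices of $j$, $(e_\pi)$ and $z$. Hence, with probability $1-o(1)$, none of these events occurs. Since $S-Nd\bar z$ is linear in $z$, the bound extends to all $[0,1]$-valued $z$. ∎

### 2.2 A Logarithmic Lower Bound in the LOCAL Model

We define a graph $G_\varphi$ for every twist $\varphi$. Let $\Sigma=[d^2]^L$. A *$j$-block* is a maximal set of strings of $\Sigma$ that agree in coordinates $j+1,\dots,L$, so it has $d^{2j}$ elements. Let
$$T=\frac{(d-1)d^{L-1}}{2q^2}\cdot\frac{|A|}{2^R}.$$
This is an integer, because $2q^2$ divides $d$ and $|A|/2^R$ is the degree of $F$. The only role of $\Sigma$ and $T$ is to balance the numbers of edges of the different kinds without using weights.

**The graph construction: the node set.** There are two kinds of nodes, and each node has a *home* in $B$.

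- *Apexes* $(\rho,t)$, for $\rho\in B_0$ and $t\in[T]$. The home is $\rho$.
- *Rim nodes* $(a,y,\sigma)$, for $a\in B_L$, $y\in\{0,1\}^R$ and $\sigma\in\Sigma$. The home is $a$.

**The graph construction: the edge set.**

- *Spokes.* The apex $(\rho,t)$ is adjacent to all rim nodes whose home is a descendant of $\rho$.
- *Rim edges of level $j$, for $1\le j<L$.* Take $\nu\in B_j$, leaves $a,a'$ below distinct children of $\nu$, an arc $(y,y')\in A$, and $\sigma,\sigma'$ in a common $j$-block. Add the edge
$$\big\{(a,\varphi_{\nu a}y,\sigma),\ (a',\varphi_{\nu a'}y',\sigma')\big\}.\tag{1}$$

The number of spokes is $M=NTd^L2^R|\Sigma|$. By the girth, the leaves $a,a'$ determine $\nu$. Thus every rim edge has exactly two descriptions of the form (1), one for each order of its endpoints. The number of rim edges of level $j$ is therefore
$$\tfrac12N\cdot d(d-1)d^{2(L-j-1)}\cdot|A|\cdot|\Sigma|d^{2j}=q^2M.\tag{2}$$
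Since $B$ is connected, the spokes alone connect $G_\varphi$. The maximum degree is $d^{O(L)}=2^{O(q^{13})}$, and the number of nodes is $Nd^{O(L)}=2^{O(q^{13}r)}$.

**Lemma 1.** *If $\varphi$ is flat, then $\tau(G_\varphi)\le(1+1/q)M/2$.*

*Proof.* The map $(a,y,\sigma)\mapsto(a,h_a^{-1}y,\sigma)$, extended by the identity on apexes, is an isomorphism onto the graph of the identity twist. So assume that $\varphi$ is the identity twist.

The map $(a,y,\sigma)\mapsto y$ sends rim edges to edges of $F$, so by (F2) the rim edges form no triangle. Apexes are pairwise non-adjacent. Hence every triangle consists of two spokes and one rim edge.

Select all spokes whose rim node has $y_1=0$, and all rim edges both of whose endpoints have $y_1=1$. This is a transversal. There are $q^2$ levels, so by (2) and (F3) its size is
$$M/2+q^2\cdot q^2M\cdot\eta/2=(1+1/q)M/2.\qquad∎$$

The next lemma is the heart of the proof.

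**Lemma 2.** *If $\varphi$ is mixing, then $\tau(G_\varphi)\ge(1-4/q)M$.*

*Proof.* Let $X$ be a transversal. We may assume that $|X|\le M$. Say that a spoke *survives* if it is not in $X$, and let $p$ be the fraction of spokes that survive. We show that $p\le4/q$.

*The deleted rim edges.* Let $1\le j<L$, let $\beta$ be a $j$-block, let $\nu\in B_j$, and let $e=(y,y')\in A$. Let $z_\beta(\nu,e)$ be the probability that the edge (1) is in $X$, for uniform leaves $a,a'$ below distinct children of $\nu$ and uniform $\sigma,\sigma'\in\beta$. By (2), for each $j$ the average of $z_\beta(\nu,e)$ over $\beta,\nu,e$ is at most $1/q^2$.

For $\pi\in B_{j-1}$, put
$$\theta(\pi,\beta)=\frac1d+\max_{e\in A}\ \frac1d\sum_{\nu\text{ child of }\pi}z_\beta(\nu,\varphi_{\pi\nu}e).$$
Apply the mixing property to each $z_\beta$. For every $j$, and for independent uniform $\pi$ and $\beta$, we get
$$\mathbb E\,\theta(\pi,\beta)\le\frac1d+\frac2{q^2}\le\frac3{q^2}.\tag{3}$$

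*The surviving spokes.* Fix an apex $u$ with home $\rho$. For a node $\nu$ of the tree rooted at $\rho$, let $f_\nu(y,\sigma)$ be the fraction of leaves $a$ below $\nu$ for which the spoke from $u$ to $(a,\varphi_{\rho a}y,\sigma)$ survives. Write $f_\nu(y,\beta)$ for the average over $\sigma\in\beta$. Note that $f_\pi$ is the average of $f_\nu$ over the children $\nu$ of $\pi$.

We claim that for $\nu\in B_j$ in this tree, a $j$-block $\beta$, and an arc $(y,y')$,
$$f_\nu(y,\beta)\,f_\nu(y',\beta)\le\frac1d+z_\beta\big(\nu,\varphi_{\rho\nu}(y,y')\big).\tag{4}$$
To see this, choose leaves $a,a'$ below $\nu$ and strings $\sigma,\sigma'\in\beta$, all independently and uniformly. The left side is the probability that the spokes from $u$ to $(a,\varphi_{\rho a}y,\sigma)$ and to $(a',\varphi_{\rho a'}y',\sigma')$ both survive.

With probability $1/d$, the two leaves lie below the same child of $\nu$. Otherwise, the two rim nodes are joined by the edge (1) for the arc $\varphi_{\rho\nu}(y,y')$. This edge forms a triangle with $u$, so it is in $X$ whenever both spokes survive. This proves (4).

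*An independent set of $F$.* Fix also $j$, a node $\pi\in B_{j-1}$ of the tree, and a $j$-block $\beta$. Let $m(y)=f_\pi(y,\beta)$, and let $s(y)$ be the standard deviation of $f_\nu(y,\beta)$ over a uniform child $\nu$ of $\pi$.

Average (4) over the children of $\pi$. The arc $\varphi_{\rho\pi}(y,y')$ is one of the candidates in the maximum that defines $\theta=\theta(\pi,\beta)$. By Cauchy–Schwarz, every arc $(y,y')$ therefore satisfies
$$m(y)m(y')-s(y)s(y')\ \le\ \mathbb E_\nu\big[f_\nu(y,\beta)f_\nu(y',\beta)\big]\ \le\ \theta.$$
It follows that $\{y: m(y)>s(y)+\sqrt\theta\}$ is an independent set of $F$. By (F1), and since $m\le1$,
$$\mathbb E_y\,m(y)\le\frac1q+\mathbb E_y\,s(y)+\sqrt\theta.\tag{5}$$

*Averaging over the scales.* Choose a uniform apex $u$, and a uniform downward path $\pi_0,\dots,\pi_L$ from its home. Independently, choose uniform $y$, $\sigma$ and $j\in\{1,\dots,L-1\}$. Let $\pi=\pi_{j-1}$, and let $\beta$ be the $j$-block of $\sigma$. Then $\mathbb E\,m(y)=p$. Given $j$, the node $\pi$ and the block $\beta$ are independent and uniform, so (3) applies.

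For fixed $u,y,\sigma$, the sequence $f_{\pi_i}(y,\sigma)$ is a martingale with values in $[0,1]$. Its increments are orthogonal, so their second moments sum to at most $1/4$. Jensen's inequality, applied to the average over $\sigma\in\beta$, gives
$$\mathbb E\,s(y)^2\le\mathbb E\big(f_{\pi_j}(y,\sigma)-f_{\pi_{j-1}}(y,\sigma)\big)^2\le\frac1{4(L-1)}=\frac1{4q^2}.$$
Taking expectations in (5), we obtain
$$p\le\frac1q+\frac1{2q}+\frac{\sqrt3}q<\frac4q.\qquad∎$$

It remains to show that a fast algorithm outputs nearly the same number of edges in both cases.

*Proof of Theorem 1.* Let $r=\lfloor cq^{-13}\log n\rfloor$, where the absolute constant $c>0$ is small enough that $G_\varphi$ has at most $n$ nodes. Attach a path to a fixed apex to reach exactly $n$ nodes, and give the path nodes the home of that apex. This does not change $\tau$. Fix identifiers that do not depend on $\varphi$, and order the ports by identifier.

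Consider an $r$-round algorithm, and fix its shared random string. Let $Y$ be the number of edges of $G_\varphi$ that it outputs. Write $Y=\sum_vY_v$, where $Y_v$ counts those output edges whose endpoint of smaller identifier is $v$.

The homes of adjacent nodes are within distance $2L$ in $B$. Also, the neighbors of a node are determined by the twist within distance $2L$ of its home. Let $B(v)$ be the ball of radius $\ell=2L(r+2)$ around the home of $v$. Then $Y_v$ is a fixed function of the twist on $B(v)$ and of the private random bits of the nodes whose homes are in $B(v)$.

By the girth, the union of any two such balls is a forest. By Claim 2, every pair $(Y_v,Y_w)$ has the same distribution under $\mathcal D_{\rm flat}$ and $\mathcal D_{\rm ind}$. Thus $Y$ has the same mean $\mu$ and the same variance under both.

Under $\mathcal D_{\rm ind}$, the variables $Y_v$ and $Y_w$ are independent if their balls are disjoint. With constants depending on $\epsilon$, there are $O(N)$ variables, each of size $O(1)$. By Claim 1, the ball of each meets the balls of $O((2d)^{2\ell})=O(\sqrt N)$ others. Hence $\mathrm{Var}\,Y=O(N^{3/2})$. Since $M\ge N$, Chebyshev's inequality gives $|Y-\mu|\le M/q$ with probability $1-o(1)$ under both distributions, uniformly in the shared string.

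For a flat twist, Lemma 1 and $q\ge20/\epsilon$ give
$$(2-\epsilon)\tau(G_\varphi)\le(1-10/q)(1+1/q)M\le(1-9/q)M.$$
Under $\mathcal D_{\rm ind}$, Claim 3 and Lemma 2 give $\tau(G_\varphi)\ge(1-4/q)M$ with probability $1-o(1)$. There are two cases.

- If $\mu\ge(1-6/q)M$, then under $\mathcal D_{\rm flat}$ the output is too large with probability $1-o(1)$.
- Otherwise, under $\mathcal D_{\rm ind}$ the output is not a transversal with probability $1-o(1)$.

So, for every shared string, the algorithm succeeds with probability at most $1/2+o(1)$ on the even mixture of the two distributions. It is therefore not a $(2-\epsilon)$-approximation with probability 2/3.

Finally, suppose that the output is always a transversal. Then $\mathcal D_{\rm ind}$ shows that $\mu\ge(1-4/q-o(1))M$. On some flat instance, the expected size thus exceeds $(2-\epsilon)\tau(G_\varphi)$. ∎

## 3 A $(2+\epsilon)$-Approximation for MTET in the LOCAL Model

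We solve a linear relaxation and then round it. We state the first step in a form that also serves Section 4.

A *constraint* is a set $Q$ of at most $f$ edges, all within the closed neighborhood of one node, together with a demand $b_Q\in[1,f]$. Suppose that every edge lies in at most $D$ constraints, where $D\ge4$. A vector $x\ge0$ is *feasible* if $x(Q)=\sum_{e\in Q}x_e\ge b_Q$ for all $Q$. Its cost is $|x|=\sum_ex_e$, and $\mathrm{LP}$ denotes the minimum cost. As in [CK24], one exchange of messages between edges and constraints can be simulated in $O(1)$ rounds.

**Claim 4.** *For any subfamily of the constraints, one can deterministically compute values $y_Q\ge0$ in $O(f\log D/\log\log D)$ rounds such that every edge $e$ has load $\sum_{Q\ni e}y_Q\le1$, and every constraint of the subfamily contains an edge of load at least $1/2$.*

*Proof.* Let $K=\max\{2,\sqrt{\log D}\}$. Every constraint of the subfamily starts active, with $y_Q=0$ and a bid of $1/(2D)$. An iteration has three steps.

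1. Every active constraint adds its bid to $y_Q$.
2. Constraints that contain an edge of load at least $1/2$ become inactive.
3. An active constraint multiplies its bid by $K$ if each of its edges received at most $1/(2K)$ in this iteration.

By induction, the active bids on an edge always sum to at most $1/2$. Hence loads never exceed 1.

Consider the iterations after which $Q$ is still active. Its bid grows in at most $\log_KD$ of them. In each of the others, one of its edges receives more than $1/(2K)$, which happens at most $K$ times per edge. So $\log_KD+fK+1$ iterations suffice. ∎

**Lemma 3.** *For $\delta\in(0,1/2]$, a feasible $x$ with $|x|\le(1+\delta)^3\,\mathrm{LP}$ can be computed deterministically in $\mathrm{poly}(f/\delta)\cdot\log D/\log\log D$ rounds.*

*Proof.* Every edge keeps its accumulated load $\ell_e$, initially 0, and a length $\lambda_e=(1+\delta)^{\ell_e}-1$. Set
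$$P=\big\lceil(\log_{1+\delta}(2f^2/\delta)+1)/\delta\big\rceil,\qquad t_i=(f/\delta)(1+\delta)^i.$$
In phase $i=1,\dots,P$, we repeatedly apply Claim 4 to the constraints with $\lambda(Q)<b_Qt_i$, and add the resulting loads to the $\ell_e$.

An edge gains load only while $\lambda_e<ft_P$. Hence $\ell_e\le\log_{1+\delta}(1+ft_P)+1\le(1+\delta)P$ throughout. Every repetition in which $Q$ takes part adds at least $1/2$ to the load of one of its edges. So after $O(fP)$ repetitions, no constraint takes part any more. If $\lambda^{(i)}$ denotes the lengths after phase $i$, then $\lambda^{(i)}/t_i$ is feasible. We output the average $x=\frac1P\sum_i\lambda^{(i)}/t_i$.

To bound the cost, use $(1+\delta)^t\le1+\delta t$ for $t\in[0,1]$. One repetition in phase $i$ increases $|\lambda|$ by at most
$$\delta\sum_Qy_Q\big(|Q|+\lambda(Q)\big)\le\delta(1+\delta)\,t_i\sum_Qb_Qy_Q.$$
Let $Y_i$ be the total of $\sum_Qb_Qy_Q$ over phase $i$. For an optimal $x^*$, we have $\sum_iY_i\le\sum_ex^*_e\ell_e\le(1+\delta)P\cdot\mathrm{LP}$. Therefore
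$$|x|\le\frac1P\sum_j\delta(1+\delta)t_jY_j\sum_{i\ge j}\frac1{t_i}\le\frac{(1+\delta)^2}P\sum_jY_j\le(1+\delta)^3\,\mathrm{LP}.\qquad∎$$

**The rounding.** Every node $v$ independently draws a *label*. It consists of a uniform *side* in $\{0,1\}$ and a number $s_v=U_v^2/5$, where $U_v$ is uniform in $(0,1]$. An edge is *crossing* if its endpoints are on different sides. The threshold of an edge $uv$ is
$$\theta_{uv}=\begin{cases}1/2-\max\{s_u,s_v\}&\text{if }uv\text{ is crossing,}\\ \min\{s_u+s_v,\,1/3\}&\text{otherwise.}\end{cases}$$

**Claim 5.** *Suppose that $x\ge0$ sums to at least 1 on every triangle.*

1. *For all labels, $\{e:x_e\ge\theta_e\}$ is a transversal.*
2. *If $x_e<3/10$, then $\Pr[x_e\ge\theta_e]\le1.97x_e$.*
3. *If $3/10\le x_e\le1/2$, then $\Pr[x_e<\theta_e]\ge\frac52(\frac12-x_e)$.*

*In particular, $\Pr[x_e\ge\theta_e]\le2x_e$ for every edge.*

*Proof.* For item 1, it suffices to show that the thresholds of a triangle sum to at most 1. This is clear if all three nodes are on one side. If $u,v$ are on one side and $w$ is on the other, the sum is at most $(s_u+s_v)+(\frac12-s_u)+(\frac12-s_v)=1$.

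For item 2, crossing edges have threshold at least $3/10$. So $e=uv$ must be non-crossing, with $U_u^2+U_v^2\le5x_e$. This has probability at most $\frac12\cdot\frac\pi4\cdot5x_e\le1.97x_e$.

For item 3, the edge is crossing with probability $1/2$. Independently, $\max\{s_u,s_v\}<\frac12-x_e$ holds with probability $5(\frac12-x_e)$. ∎

*Proof of Theorem 2.* Let $\delta$ be a sufficiently small constant. Apply Lemma 3 to the triangles, with $f=3$, $b_Q=1$ and $D=\Delta$. Set all entries below $\delta$ to zero, and divide the others by $1-2\delta$. The resulting $x$ is feasible, and its support $E'$ has at most $|x|/\delta$ edges.

For any constant $\xi\in(0,1/e)$, one can deterministically compute, in $O(\log^*n)$ rounds, a coloring with $O(\xi^{-2})$ colors in which at most a $\xi$ fraction of the edges at each node are monochromatic [KS18, Theorem 2]. Apply this to $(V,E')$ with $\xi=\delta^2$. At most $\delta|x|$ edges of $E'$ are monochromatic.

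Let $Z$ count the other edges of $E'$ that have $x_e\ge\theta_e$. By Claim 5, $\mathbb EZ\le2|x|$. Process the color classes one at a time, and let each node fix a label that does not increase the conditional expectation of $Z$. Every term of $Z$ involves two nodes of different colors, so a whole class can do this simultaneously in $O(1)$ rounds.

We output $\{e:x_e\ge\theta_e\}$, which is a transversal. Thresholds are positive, so it is contained in $E'$. Its size is at most
$$(2+\delta)|x|\le\frac{(2+\delta)(1+\delta)^3}{1-2\delta}\,\tau(G)\le(2+\epsilon)\tau(G).\qquad∎$$

## 4 Going Below Factor 2 as a Function of the Degree

Claim 5 loses a factor close to 2 only on edges with $x_e$ close to $1/2$. To save on these edges, we strengthen the relaxation.

Let $k=\lceil\log_2(2\Delta)\rceil$. For $1\le j\le k$, a *$j$-wheel* consists of a cycle of length $2j+1$ among the neighbors of a node $v$, together with the edges from $v$ to the cycle. It contains a ring of $2j+1$ triangles through $v$, and every edge lies in at most two of them. Hence every transversal contains at least $j+1$ edges of the wheel.

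We use the triangles with demand 1 and the $j$-wheels with demand $j+1$ as constraints. Then $\mathrm{LP}\le\tau(G)$, $f=4k+2$ and $D=\Delta^{O(k)}$. Let $x$ be feasible, and put $\gamma=1/(40k)$.

**Definition 2 (Conflict graphs).** An edge $e$ is *balanced* if $|x_e-1/2|\le\gamma$. The nodes of the *conflict graph* $C_v$ are the balanced edges incident to $v$. Two of them, $vw$ and $vz$, are adjacent if $wz$ is an edge with $x_{wz}<2\gamma$.

**Claim 6.** *There is a distribution over independent sets $I_v$ of $C_v$ in which every node of $C_v$ appears with probability at least $1/8$.*

*Proof.* A cycle of length $2j+1\le2k+1$ in $C_v$ would give a $j$-wheel of total value less than $(2j+1)(\frac12+3\gamma)<j+1$. So no such cycle exists.

By the minimax theorem, it suffices to find an independent set of weight at least $1/8$ for any nonnegative node weights of total 1. Discard the nodes of weight below $1/(2\Delta)$, which loses at most half of the weight.

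Around any remaining node, take the smallest radius $i$ such that the ball of radius $i+1$ weighs at most twice the ball of radius $i$. Then $i\le k$, so the ball of radius $i$ is bipartite. Keep its heavier side, remove the ball of radius $i+1$, and repeat. The kept nodes are independent, and they carry at least a quarter of the weight that was not discarded. ∎

*Proof of Theorem 3.* Compute $x$ by Lemma 3, with $\delta$ chosen below. Every node $v$ independently draws three things: a label as in Section 3, a set $I_v$ as in Claim 6, and a coin with heads probability $c=1/500$. The node is *special* if its coin shows heads and $s_v\le\gamma$.

- An edge $e$ is a *candidate* if $x_e\ge\theta_e$, or if $x_e\ge1/4$ and $e$ has a special endpoint.
- An edge $vw$ is *spared* if it is crossing, both endpoints are special, and it belongs to $I_v\cap I_w$.

The output consists of the candidates that are not spared. Given $x$, it is computed in $O(1)$ rounds.

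*The output is a transversal.* Suppose that it misses a triangle $vwz$. By Claim 5, some edge of the triangle, say $vw$, is a candidate, so it is spared. In particular it is crossing, and we may assume that $z$ is on the side of $v$.

The edge $vz$ is not crossing, so it is not spared, and hence it is not a candidate. This gives $x_{vz}<s_v+s_z\le\gamma+1/5$, and therefore
$$x_{wz}\ge1-\big(\tfrac12+\gamma\big)-\big(\gamma+\tfrac15\big)\ge\tfrac14.$$
Since $w$ is special, $wz$ is a candidate, so it is spared as well. Then $z$ is special, and $x_{vz}<s_v+s_z\le2\gamma$. Thus $wv$ and $wz$ are adjacent in $C_w$, although both belong to $I_w$. This is a contradiction.

*The expected size.* A balanced edge is spared with probability at least
$$\kappa=\tfrac12\cdot c^2\cdot5\gamma\cdot\tfrac1{64}=\Theta(1/\log\Delta).$$
Let $p_e$ be the probability that $e$ is output. We show that $p_e\le(2-\kappa)x_e$ in all cases.

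- If $x_e<1/4$, then $p_e\le1.97x_e$.
- If $1/4\le x_e<3/10$, then $p_e\le1.97x_e+2c\le1.99x_e$.
- Let $x_e=1/2-t$ with $0\le t\le1/5$. With probability at least $(1-2c)\frac52t\ge2.4t$, we have $x_e<\theta_e$ and both coins show tails, so $e$ is not a candidate. This event is disjoint from $e$ being spared. Hence $p_e\le2x_e-\kappa$ if $t\le\gamma$, and $p_e\le2x_e-0.4\gamma\le2x_e-\kappa$ otherwise.
- If $1/2<x_e\le1/2+\gamma$, then $p_e\le1-\kappa\le(2-\kappa)x_e$.
- If $x_e>1/2+\gamma$, then $p_e\le1\le(2-\kappa)x_e$.

With $\delta=\kappa/20$, the expected size is at most $(2-\kappa)(1+\delta)^3\tau(G)\le(2-\kappa/2)\tau(G)$. Since $f$, $1/\delta$ and $\log D$ are all polylogarithmic in $\Delta$, so is the number of rounds. ∎
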